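# Approximate $\mathcal I$-maps for Bayesian Networks under Conditioning: Strong Coloring Numbers and Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

After conditioning, an exact $\mathcal I$-map of a sparse Bayesian network (BN) may need very large parent sets. We study the smallest Kullback–Leibler error attainable by any BN on the remaining variables with at most $k$ parents per vertex. Let $H$ be the moral graph on the $n$ unconditioned ancestors of the conditioning set. For every DAG and conditioning set, we bound the worst-case error from both sides by a function of $H$ that discounts each filling edge by the length of the path creating it.

First, suppose that dependence decays exponentially under all further conditioning, as it does for weak mechanisms and for well-conditioned Gaussian networks. Then $O(\log(n/\varepsilon))$ parents achieve error $\varepsilon$ whenever the DAG has bounded in-degree and excludes a fixed minor. For bounded degrees and a fixed number $q\ge3$ of states, polynomial-size approximations of all such distributions exist if and only if the strong coloring numbers satisfy $\mathrm{scol}_r(H)=O(r+\log n)$. On a $p$-dimensional grid, $p\ge2$, the worst-case number of parents for fixed error is $\Theta(\log^{p-1}n)$.

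Second, without decay and with at least 17 states, approximation can lower the worst-case number of parents below the treewidth of $H$ by at most a polylogarithmic factor. For bounded degrees and a fixed number of such states, we determine the whole worst-case error curve up to polylogarithmic factors in $k$ and in the error. The lower bounds cover all variable orders and use no complexity assumption.

**Keywords:** Bayesian network, conditioning, approximate $\mathcal I$-map, strong coloring number, treewidth

## 1. Introduction

A BN on a directed acyclic graph (DAG) $\vec G=(V,\vec E)$ specifies a distribution
$$P(x_V)=\prod_{v\in V}P(x_v\mid x_{\mathbf{pa}(v)}).$$
With small parent sets, this distribution is easy to store, evaluate, sample and estimate. Conditioning on $X_C=x_C$ generally destroys the factorization. Xie, Guo and Sun (2025) restore it by adding a minimal set of filling edges among the remaining vertices $R=V\setminus C$. The result is a minimal $\mathcal I$-map for the conditional distribution $P^C$.

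**Motivations.** This construction is useful only if the new parent sets are small, since tables grow exponentially with them. Every filling edge comes from a path, and a long path may transmit almost no dependence. The practical question is therefore whether BNs are *approximately* closed under conditioning. Answering it requires a rule for omitting edges, together with a lower bound against all other BNs, including those whose order and edges are unrelated to $\vec G$.

**Solution via Truncated Filling.** Each vertex keeps only the edges created by its shortest paths, up to a budget of $k$ parents. If the shortest discarded path has length $\rho$, the vertex is charged $\theta^\rho$. Let $\Phi_k(\theta)$ be the least total charge over all orders. We show that $\Phi_k$ controls the best possible error, with $\theta<1$ when dependence decays and $\theta=1$ for unrestricted parameters.

**Illustrative Example.** Place independent fair signs on a grid with $n$ vertices. Give each adjacent pair $u,v$ a selection child that equals one with probability $\frac12(1+x_ux_v/30)$, and condition on all these children being one. On the square grid, every exact $\mathcal I$-map has a vertex with at least $\sqrt n$ parents, but $O(\log(n/\varepsilon))$ parents achieve error $\varepsilon$. The tables shrink from size $2^{\Omega(\sqrt n)}$ to polynomial size. On the cubic grid, a fixed error requires $\Theta(\log^2n)$ parents, so full tables cannot have polynomial size in any order. These statements follow from Propositions 4 and 6, Theorem 5 and the proof of Theorem 9.

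**Our Contributions.**

- Under exponential decay, we bound the optimal error above and below by $\Phi_k$, for every DAG and conditioning set. The lower bound needs three states, and the two rates differ by a factor depending only on the maximum degree (Section 4).
- In that setting, we characterize polynomial approximate closure at bounded degree. We establish it for all networks of bounded in-degree that exclude a fixed minor, and find the order of growth on grids (Section 5).
- Without decay and with at least 17 states, we prove that exact filling in the best order is worst-case optimal up to a polylogarithmic factor. At bounded degree, we also determine the error of smaller budgets up to such factors (Section 6).

**Related Works.** The path description of filling edges goes back to Rose, Tarjan and Lueker (1976). Xie et al. (2025) give its counterpart for conditioned DAGs through terminal connecting pairs. Truncation by path length is the level-of-fill rule of incomplete matrix factorization (Hysom and Pothen, 2001). Strong coloring numbers were introduced by Kierstead and Yang (2003), and we use the bounds of van den Heuvel et al. (2017).

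Deleting weak dependencies from a given network was studied by Kjærulff (1994) and Choi, Chan and Darwiche (2005). Conditioning only on nearby predecessors is also familiar in spatial statistics (Vecchia, 1988; Schäfer, Katzfuss and Owhadi, 2021) and on lattices (Gamarnik and Katz, 2009). Yin and Zhang (2013) combine correlation decay with local treewidth for approximate counting. These works analyze particular schemes. Our concern is the best approximation among all BNs of a given in-degree.

Treewidth lower bounds are known for inference under complexity assumptions (Chandrasekaran, Srebro and Harsha, 2008), and for tractable circuit representations (Amarilli et al., 2020). They do not answer our question, because a BN of in-degree two can itself have large treewidth. Realizing undirected models by selection is an idea of Lauritzen (1998); see also Armen and Evans (2018).

**A Remark on the Prerequisite.** The DAG $\vec G$ is known. The approximating BN has no hidden variables, and its size is that of its full tables. Its order need not be causal. Conditional interventional distributions are covered by applying the results to the intervened network.

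Sections 2 and 3 give the definitions, Sections 4–6 the results, and Section 7 their limitations. The proofs are in the appendices.

## 2. Review of Bayesian Networks under Conditioning

Write $\mathbf{fa}(v)=\mathbf{pa}(v)\cup\{v\}$, and let $\mathbf{ch}(v)$ be the set of children of $v$. Let $d$ be the maximum in-degree of $\vec G$. Let $\mathbf{An}(C)$ consist of $C$ and its ancestors, and put
$$A=\mathbf{An}(C)\setminus C,\qquad n=|A|\ge2.$$
The undirected graph $H$ has vertex set $A$. Two vertices are adjacent if both lie in $\mathbf{fa}(w)$ for some $w\in\mathbf{An}(C)$. Its treewidth is $\tau$, and $\Delta\ge1$ is an integer bounding its maximum degree.

The conditional distribution satisfies
$$P^C(x_R)=P^C(x_A)\prod_{v\in R\setminus A}P(x_v\mid x_{\mathbf{pa}(v)}),\qquad 
P^C(x_A)\propto\prod_{w\in\mathbf{An}(C)}P(x_w\mid x_{\mathbf{pa}(w)}). \tag{1}$$
In particular, separation in $H$ implies conditional independence under $P^C$.

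In the *discrete case*, each variable in $R$ has $q$ states, each variable in $C$ has at least two, and $P(x_C)>0$. We write $\mathcal P(\vec G)^C$ for the set of resulting conditional distributions. Some upper bounds also cover nonsingular Gaussian networks. Logarithms are natural unless a base is shown. Entropy is denoted by $\mathrm{Ent}$ and mutual information by $I$.

## 3. Approximate $\mathcal I$-map and Truncated Filling

**Definition 1 (Approximation error)** For a distribution $\mu$ and a DAG $D$ on its variables, let $\mathrm{err}(\mu,D)$ be the minimum of $\mathrm{KL}(\mu\Vert Q)$ over all $Q$ that factorize according to $D$. Let $\mathrm{err}_k(\mu)$ be its minimum over all $D$ of in-degree at most $k$.

Let $\mathbf{pre}(v)$ be the predecessors of $v$ in a topological order of $D$. The chain rule gives the standard identity
$$\mathrm{KL}(\mu\Vert Q)=\sum_v I(X_v;X_{\mathbf{pre}(v)}\mid X_{\mathbf{pa}_D(v)})
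+\sum_v\mathbb E_\mu\,\mathrm{KL}\big(\mu(X_v\mid X_{\mathbf{pa}_D(v)})\,\Vert\,Q(X_v\mid X_{\mathbf{pa}_D(v)})\big). \tag{2}$$
The first sum is $\mathrm{err}(\mu,D)$, and it vanishes exactly when $D$ is an $\mathcal I$-map. In the discrete case,
$$\mathrm{err}(\mu,D)=\sum_v\mathrm{Ent}(X_v\mid X_{\mathbf{pa}_D(v)})-\mathrm{Ent}(X). \tag{3}$$

Fix a linear order $\alpha$ of $A$. Let $S_r(v)$ be the set of vertices before $v$ that are joined to $v$ in $H$ by a path of length at most $r$ whose interior vertices all come after $v$. The *strong $r$-coloring number* is
$$\mathrm{scol}_r(H)=1+\min_\alpha\max_v|S_r(v)|.$$
The elimination characterization of treewidth says that $\mathrm{scol}_\infty(H)=\tau+1$. When $\alpha$ is topological, $S_\infty(v)$ is the parent set of $v$ in the minimal $\mathcal I$-map of Xie et al. (2025).

**Definition 2 (Truncated filling)** Let $\rho_k(v)=\min\{r:|S_r(v)|>k\}$, with $\min\emptyset=\infty$. The DAG $D_{\alpha,k}$ gives $v\in A$ the parents $S_{\rho_k(v)-1}(v)$, and gives $v\in R\setminus A$ the parents $\mathbf{pa}(v)\setminus C$. For $0<\theta\le1$, the *filling profile* is
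$$\Phi_k(\theta)=\min_\alpha\sum_{v\in A}\theta^{\rho_k(v)},$$
where $\theta^\infty=0$ even for $\theta=1$.

Thus $\Phi_k(1)$ is the least number of vertices that receive more than $k$ parents under exact filling. The profile is nonincreasing in $k$, and it is zero exactly when $k\ge\tau$.

## 4. Optimal Error under Decay of Dependence

**Definition 3 (Mixing)** The distribution $P^C$ is *$(M,\theta)$-mixing* if, for all $v\in A$ and $Z\subseteq W\subseteq A\setminus\{v\}$,
$$I(X_v;X_W\mid X_Z)\le M\theta^{\ell},$$
where $\ell$ is the distance from $v$ to $W\setminus Z$ in $H-Z$.

The distance is measured after deleting $Z$, so dependence must travel around the conditioned vertices. Every discrete $P^C$ is $(\log q,1)$-mixing. The following conditions on the original network give $\theta<1$ for every $C$ and $x_C$.

**Proposition 4 (Sufficient conditions)**

(a) *Suppose that the network is discrete with positive tables. Put*
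$$\gamma_w=\max_{x_w,\,x_{\mathbf{pa}(w)},\,x'_{\mathbf{pa}(w)}}\log\frac{P(x_w\mid x_{\mathbf{pa}(w)})}{P(x_w\mid x'_{\mathbf{pa}(w)})}.$$
*If $\sum_{w\in\{v\}\cup\mathbf{ch}(v)}|\mathbf{pa}(w)|\gamma_w\le\theta<1$ for all $v$, then $P^C$ is $(q\log q,\theta)$-mixing.*

(b) *Suppose that the network is Gaussian and its covariance matrix has condition number at most $\kappa$, where $\kappa>1$. Then $P^C$ is $(2\kappa/\theta,\theta)$-mixing with $\theta=\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^2$.*

**Theorem 5 (Two-sided bound)** *Fix any $\vec G$ and $C$, and let $0<\theta\le1$.*

(a) *If $P^C$ is $(M,\theta)$-mixing and $k\ge d$, then*
$$\mathrm{err}_k(P^C)\le M\,\Phi_k(\theta).$$
*The graph $D_{\alpha,k}$ meets this bound for an order $\alpha$ attaining $\Phi_k(\theta)$.*

(b) *If $q\ge3$, there is a $(1,\theta)$-mixing $P^C\in\mathcal P(\vec G)^C$ such that, for all $k\ge0$,*
$$\mathrm{err}_k(P^C)\ge\tfrac12\,\Phi_k\!\Big(\frac{\theta}{120\Delta^2}\Big).$$

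This gives the strong coloring numbers a statistical meaning. Fix the graph, $q\ge3$, $M\ge1$ and $d\le k<\tau$. As $\theta\to0$, the worst-case error over $(M,\theta)$-mixing distributions is $\Theta(\theta^r)$, where $r$ is exactly the first radius with $\mathrm{scol}_r(H)>k+1$.

Part (b) requires one distribution that defeats every order. A ferromagnet does so, because the contributions of different paths cannot cancel.

**Proposition 6** *For $\beta>0$, let $\mu_\beta(x)\propto\exp(\beta\sum_{uv\in E(H)}x_ux_v)$ on $\{-1,1\}^A$. Then, for all $k\ge0$,*
$$\mathrm{err}_k(\mu_\beta)\ge\tfrac12\,\Phi_k(\beta^2e^{-8\Delta\beta}).$$

## 5. Polynomial Closure under Conditioning

For fixed $q$, each table has size polynomial in $n/\varepsilon$ exactly when the in-degree is $O(\log(n/\varepsilon))$.

**Theorem 7 (Characterization)** *Fix $d$, $\Delta$, $q\ge3$, $M\ge1$ and $0<\theta<1$. For any class of pairs $(\vec G,C)$ obeying these degree bounds, the following are equivalent.*

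(a) *There is a constant $c$ such that, for every pair, every $(M,\theta)$-mixing $P^C\in\mathcal P(\vec G)^C$ and every $\varepsilon\in(0,\frac12)$, some BN of in-degree at most $c\log(n/\varepsilon)$ has error at most $\varepsilon$.*

(b) *There is a constant $c'$ such that $\mathrm{scol}_r(H)\le c'(r+\log n)$ for every pair and every $r\ge1$.*

The next result places its structural assumption on the skeleton of the original DAG, and allows unbounded out-degrees.

**Theorem 8 (Excluded minors)** *Suppose that the skeleton of $\vec G$ has no $K_t$ minor, where $t\ge4$. Let $M\ge1$ and $\theta,\varepsilon\in(0,1)$, and put*
$$r=\Big\lceil\frac{\log(Mn/\varepsilon)}{\log(1/\theta)}\Big\rceil,\qquad k=(d+1)\binom{t-1}{2}(4r+5). \tag{4}$$
*There is a DAG of in-degree at most $k$ whose error is at most $\varepsilon$ for every $(M,\theta)$-mixing $P^C$. For a planar skeleton, $k=(d+1)(10r+11)$ suffices.*

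*In the discrete case, let $\hat Q$ be the BN on this DAG obtained by add-one estimation from $m\ge|R|q^{k+1}/\varepsilon$ independent samples of $P^C$. Then $\mathbb E\,\mathrm{KL}(P^C\Vert\hat Q)\le2\varepsilon$.*

For fixed $t,d,q,M,\theta$, the table size and the sample size are polynomial in $|R|/\varepsilon$. Polynomial size fails already in three dimensions.

**Theorem 9 (Grids)** *Fix $p\ge2$, $d$, $q\ge3$, $M\ge1$ and $\theta,\varepsilon\in(0,1)$. Suppose that $H$ is the $p$-dimensional grid with equal sides and $n$ vertices. As $n\to\infty$, the least $k$ such that $\mathrm{err}_k(P^C)\le\varepsilon$ for all $(M,\theta)$-mixing $P^C\in\mathcal P(\vec G)^C$ is $\Theta(\log^{p-1}n)$.*

## 6. Optimal Error for Unrestricted Parameters

We now drop the mixing assumption. In the discrete case, put
$$\mathcal E_k=\sup\{\mathrm{err}_k(P^C):P^C\in\mathcal P(\vec G)^C\}.$$
By (3), $\mathrm{err}_k$ is continuous, so allowing only positive tables does not change this supremum. Exact filling gives $\mathcal E_k=0$ for $k\ge\max(d,\tau)$.

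**Theorem 10 (Near-optimality of filling)** *There is an absolute integer constant $c$ such that the following hold with $L(x)=\lceil\log_2 2x\rceil^c$, for every $\vec G$, every $C$ and every $q\ge17$.*

(a) *If $\tau\ge2$ and $k+1\le\tau/L(\tau)$, some $P^C\in\mathcal P(\vec G)^C$ has*
$$\mathrm{err}_k(P^C)\ge\tau/L(\tau).$$
*Its total variation distance from every BN on $R$ of in-degree at most $k$ is at least $1/4$.*

(b) *For every $k\ge d$, with $\Lambda=\Delta L(n)$,*
$$\frac{\Phi_{(k+1)\Lambda}(1)}{\Lambda}\;\le\;\mathcal E_k\;\le\;\Phi_k(1)\log q.$$

Part (a) has no degree restriction. Part (b) shows that, for bounded $\Delta$ and $q$, a simple method is worst-case optimal up to polylogarithmic factors: fill in the best order, and truncate the vertices that exceed the budget.

The proof embeds a sparse linear code in $H$. A sparse BN can predict a bit of a codeword only through a short parity relation. We construct a code for which, in every order, many bits are determined by their predecessors but by no short relation. This resembles the triangulation gap in the encoding of low-density codes (Richardson and Urbanke, 2001). Here the bound must also allow arbitrary combinations of checks and the auxiliary bits created by the embedding.

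## 7. Discussion and Future Work

For unrestricted parameters, treewidth governs both exact and approximate representation, up to the factors in Theorem 10. Under mixing, its role passes to the strong coloring numbers at logarithmic radius, which can be exponentially smaller.

Several questions remain open.

- We give no efficient algorithm for the best order on a general graph.
- Theorem 5 loses a factor $120\Delta^2$ in the rate, so it is not sharp for large degrees or for $\theta$ close to one.
- The lower bounds for arbitrary $(\vec G,C)$ are worst-case statements about discrete networks with at least 3 or 17 states. We prove no Gaussian lower bound. The distribution in Theorem 5(b) is mixing, but the network realizing it need not satisfy Proposition 4(a).
- Hidden variables or structured tables can give savings that in-degree does not measure.

## Appendix A. Proofs of Claims in Section 4

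### A.1 Proof of Proposition 4

If $\ell=\infty$, the mutual information vanishes by (1). Assume $\ell<\infty$, and put $T=A\setminus W$.

(a) We use the comparison argument of Dobrushin (1970). Let $c_{vu}$ be the largest total variation change in the law of $X_v$ given $X_{A\setminus v}$ caused by changing $x_u$. It vanishes unless $u$ and $v$ are adjacent in $H$.

Each $\log P(x_w\mid x_{\mathbf{pa}(w)})$ is a function of $x_w$ alone plus a term of absolute value at most $\gamma_w$. Changing $x_u$ therefore tilts the law of $X_v$ by $e^f$, where $|f|\le2\sum_{w:\,u,v\in\mathbf{fa}(w)}\gamma_w$. Along the tilts $e^{sf}$, the derivative of the probability of an event is a covariance, bounded by $\|f\|_\infty/2$. Hence
$$c_{vu}\le\sum_{w:\,u,v\in\mathbf{fa}(w)}\gamma_w,\qquad \sum_uc_{vu}\le\theta.$$

Take two values of $X_W$ that agree on $Z$. Run the two Gibbs samplers on $T$, updating the same random site by an optimal coupling. A stationary law of this pair couples the two conditional laws. Its disagreement probabilities satisfy $\pi_a\le\sum_uc_{au}\pi_u$ for $a\in T$, with $\pi_u=0$ on $Z$. By induction on $j$, $\pi_a\le\theta^j$ whenever $a$ has distance at least $j$ from $W\setminus Z$ in $H-Z$. Thus the two conditional laws of $X_v$ satisfy
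$$\mathrm{TV}\le\theta^\ell. \tag{5}$$

For fixed $x_Z$, these laws consequently have a common minorant of mass at least $1-q\theta^\ell$. The channel from $X_{W\setminus Z}$ to $X_v$ is then a mixture of a constant channel and another channel of weight at most $q\theta^\ell$. Convexity of mutual information in the channel gives the bound $q\theta^\ell\log q$.

(b) We use the polynomial method of Demko, Moss and Smith (1984). Conditioning and marginalizing keep the eigenvalues of a covariance matrix within their original range. After centering and scaling, the precision matrix $K$ of $P^C(x_A)$ has spectrum in $[1,\kappa]$. Its off-diagonal support lies in $H$. Put
$$Y=\mathbb E[X_T\mid X_W]=-K_{TT}^{-1}K_{TW}X_W.$$
A scaled Chebyshev polynomial $g$ of degree $\ell-1$ satisfies $g(0)=1$ and $g^2\le4\theta^{\ell-1}$ on $[1,\kappa]$. Write $g(x)=1-xf(x)$. Then
$$Y_v-(g(K_{TT})Y)_v=-(f(K_{TT})K_{TW}X_W)_v.$$
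The right side involves only vertices of $W$ reached from $v$ through $T$ in fewer than $\ell$ steps. It is therefore a function of $X_Z$. Using it to predict $X_v$, and noting that $\|\mathrm{Cov}(Y)\|\le1$, we get
$$\mathrm{Var}(X_v\mid X_Z)\le\mathrm{Var}(X_v\mid X_W)+4\theta^{\ell-1}.$$
Since $\mathrm{Var}(X_v\mid X_W)\ge1/\kappa$, the mutual information is at most $\frac12\log(1+4\kappa\theta^{\ell-1})\le2\kappa\theta^{\ell-1}$. ∎

### A.2 Proof of Proposition 6

Put $\lambda=\beta e^{-4\Delta\beta}<1$. Condition $\mu_\beta$ on any values of any set of spins. In the resulting ferromagnet, increasing functions are nonnegatively correlated, and conditional means of spins are increasing in further conditioned spins (Fortuin, Kasteleyn and Ginibre, 1971).

Let $a,b$ be adjacent free vertices. Given all other spins, their law is proportional to $\exp(\beta x_ax_b+hx_a+h'x_b)$, with $|h|,|h'|\le(\Delta-1)\beta$. Its normalizer $z$ is at most $4e^{2\Delta\beta}$, so its covariance is $8\sinh(2\beta)/z^2\ge\lambda$. The two conditional means are increasing, hence nonnegatively correlated. The law of total covariance gives $\mathrm{Cov}(X_a,X_b)\ge\lambda$.

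For distinct free vertices $a,b,c$, conditioning on the binary variable $X_b$ gives
$$\mathrm{Cov}(X_a,X_c)\ge\frac{\mathrm{Cov}(X_a,X_b)\,\mathrm{Cov}(X_b,X_c)}{\mathrm{Var}(X_b)}\ge\mathrm{Cov}(X_a,X_b)\,\mathrm{Cov}(X_b,X_c).$$
Thus the endpoints of a free path of length $\ell$ have covariance at least $\lambda^\ell$. For two signs, the $L^1$ distance between the joint law and the product of the marginals equals the absolute covariance. By Pinsker's inequality, their mutual information is at least $\lambda^{2\ell}/2$.

Now let $D$ have in-degree at most $k$, and let $\alpha$ be a topological order of $D$. If $\rho_k(v)<\infty$, some $u\in S_{\rho_k(v)}(v)$ is not a parent of $v$. Its defining path stays free after conditioning on $\mathbf{pre}(v)\setminus u$. Hence
$$I(X_v;X_{\mathbf{pre}(v)}\mid X_{\mathbf{pa}_D(v)})\ge I(X_v;X_u\mid X_{\mathbf{pre}(v)\setminus u})\ge\tfrac12\lambda^{2\rho_k(v)}.$$
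Summing over $v$ proves the claim. ∎

### A.3 Proof of Theorem 5

**Lemma 11 (Realization)** *Let $\mu$ be a normalized product of nonnegative vertex and edge factors of $H$, with at most $q-1$ states per vertex. Some $P^C\in\mathcal P(\vec G)^C$ gives $X_A$ the law $\mu$ and makes $X_{R\setminus A}$ constant. In particular, $\mathrm{err}_k(P^C)=\mathrm{err}_k(\mu)$.*

**Proof.** Reserve a failure state at each vertex of $A$. Assign each factor to a $w\in\mathbf{An}(C)$ whose family contains its arguments. Let $\phi_w$ be the product of the factors assigned to $w$, scaled to be at most $1/q$.

Suppose that no parent of $w$ in $A$ has failed. If $w\in A$, let it take each valid state with probability $\phi_w$, and fail otherwise. If $w\in C$, let it take its conditioned value with probability $\phi_w$. When a parent has failed, let $w\in A$ fail, and let $w\in C$ avoid its conditioned value.

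Every vertex of $A$ has a directed path through $A$ to $C$. Conditioning therefore excludes all failures and leaves the weight $\prod_w\phi_w\propto\mu$. Make the other variables constant. They contribute nothing to (3). ∎

For (a), the graph $D_{\alpha,k}$ has in-degree at most $k$. Order $A$ by $\alpha$, followed by $R\setminus A$ in topological order. By (1), the latter vertices contribute nothing to the first sum in (2). For $v\in A$, take $W=\mathbf{pre}(v)$ and $Z=S_{\rho_k(v)-1}(v)$. A shortest path from $v$ to $W\setminus Z$ in $H-Z$ has no interior vertex in $W$, so its length is at least $\rho_k(v)$. Thus $v$ contributes at most $M\theta^{\rho_k(v)}$.

For (b), take $\beta=\sqrt\theta/(4\Delta)$ and realize $\mu_\beta$ by Lemma 11. Its influence coefficients are at most $\beta$, so the proof of (5) gives $\mathrm{TV}\le(\Delta\beta)^\ell$. Every conditional probability $\pi$ of a spin satisfies $\pi(1-\pi)\ge1/(4\cosh^2\Delta\beta)\ge1/5$. Bounding KL divergence by $\chi^2$ divergence gives
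$$I(X_v;X_W\mid X_Z)\le5(\theta/16)^\ell\le\theta^\ell.$$
Finally, $\beta^2e^{-8\Delta\beta}\ge\theta/(16e^2\Delta^2)\ge\theta/(120\Delta^2)$, and Proposition 6 applies. ∎

## Appendix B. Proofs of Claims in Section 5

If $k\ge\max\{d,\mathrm{scol}_r(H)-1\}$, some order has $\rho_k(v)>r$ for all $v$. For $r$ as in (4), Theorem 5(a) then gives
$$\mathrm{err}(P^C,D_{\alpha,k})\le Mn\theta^r\le\varepsilon. \tag{6}$$

### B.1 Proof of Theorem 7

Statement (b) implies (a) by (6). Conversely, put $\theta'=\theta/(120\Delta^2)$ and $\varepsilon=(\theta')^r/4$. If $\mathrm{scol}_r(H)>k+1$, every order has a vertex with $\rho_k(v)\le r$. The distribution of Theorem 5(b) then has error greater than $\varepsilon$. So (a) implies
$$\mathrm{scol}_r(H)\le1+c\log\big(4n(\theta')^{-r}\big),$$
which gives (b). ∎

### B.2 Proof of Theorem 8

Let $G$ be the skeleton. We first show that
$$\mathrm{scol}_r(H)\le(d+1)\,\mathrm{scol}_{2r+2}(G). \tag{7}$$
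Take an order $\prec$ attaining $\mathrm{scol}_{2r+2}(G)$. For $u\in A$, let $u^*$ be the first element of the star $B_u=\{u\}\cup\mathbf{ch}(u)$. Order $A$ according to $u^*$, breaking ties arbitrarily.

Suppose that $u\in S_r(v)$ through the path $v=z_0,\dots,z_j=u$. By the definition of $H$, there are $w_i\in B_{z_{i-1}}\cap B_{z_i}$. After removing consecutive repetitions,
$$v^*,\ z_0,\ w_1,\ z_1,\ \dots,\ w_j,\ u,\ u^*$$
is a walk in $G$ of length at most $2r+2$. No entry up to $w_j$ precedes $v^*$, whereas $u^*\preceq v^*$. Hence $u$ or $u^*$ belongs to $\{v^*\}\cup S_{2r+2}(v^*)$, computed in $(G,\prec)$. Both $u$ and $v$ therefore lie in families of members of this set. This proves (7).

Van den Heuvel et al. (2017) prove that $\mathrm{scol}_s(G)\le\binom{t-1}2(2s+1)$ for $K_t$-minor-free graphs, and $\mathrm{scol}_s(G)\le5s+1$ for planar graphs. Together with (6) and (7), these give the stated in-degrees.

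For estimation, use
$$\mathbb E\,\frac1{1+\mathrm{Bin}(s,\pi)}\le\frac1{(s+1)\pi}.$$
By Jensen's inequality, the add-one estimate from $s$ observations of a $q$-state law has expected divergence at most $\log\frac{s+q}{s+1}\le\frac q{s+1}$. Apply the displayed inequality again to the count of each parent configuration. Each configuration then contributes at most $q/(m+1)$ in expectation to the second sum in (2). There are at most $|R|q^k$ configurations. ∎

### B.3 Proof of Theorem 9

For the upper bound, use the lexicographic order. If $u\in S_r(v)$, then $u$ has a neighbor at or after $v$, so $u<v\le u+e_1$ in $\mathbb Z^p$. Each line in direction $e_1$ contains at most one such $u$. Thus $|S_r(v)|\le(2r+1)^{p-1}$, and (6) applies.

For the lower bound, fix any order and a sub-box $U$ of side $s\ge2$. We claim that some $v\in U$ satisfies
$$|S_{4ps}(v)|+1\ge s^{p-1}/(2p). \tag{8}$$
Call a ball of radius $ps$ in an induced subgraph of $U$ *large* if it contains more than half of $U$. Let $v$ be the last vertex such that the subgraph on $v$ and its successors in $U$ has a large ball $B$. The first vertex qualifies, so $v$ exists. Its maximality forces $v\in B$.

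Suppose that (8) fails, and put $J=\{v\}\cup S_{4ps}(v)$. Join two independent uniform points of $U$ by changing their coordinates one at a time. This path has length at most $ps$. It visits any given vertex with probability at most $p/s^{p-1}$, so it avoids $J$ with probability greater than $1/2$. Hence $U-J$ has a large ball $B'$.

The ball $B'$ meets $B$. Since it avoids $v$, the maximality of $v$ shows that it contains a predecessor of $v$. Walk from $v$ through $B$ and then through $B'$ to this predecessor, in at most $4ps$ steps. The first predecessor encountered lies in $B'\cap S_{4ps}(v)$, contradicting $B'\cap J=\emptyset$. This proves (8).

For fixed $\theta'\in(0,1)$, take $s=\lfloor\log n/(8p\log(1/\theta'))\rfloor$. If $k+1<s^{p-1}/(2p)$, applying (8) to disjoint sub-boxes gives
$$\Phi_k(\theta')\ge\lfloor n^{1/p}/s\rfloor^p\,(\theta')^{4ps}\ge\lfloor n^{1/p}/s\rfloor^p\,n^{-1/2}\longrightarrow\infty.$$
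Theorem 5(b) completes the proof. ∎

## Appendix C. Proofs of Claims in Section 6

### C.1 Two Auxiliary Lemmas

A *2-model* of a graph $F$ in $H$ assigns a nonempty connected set $W_z\subseteq V(H)$ to each vertex $z$ of $F$. Each vertex of $H$ lies in at most two sets. For each edge $zz'$, the sets $W_z$ and $W_{z'}$ intersect or are joined by an edge.

The first lemma assembles known results. Its congestion-two construction follows Chuzhoy and Li (2016) and Chekuri and Chuzhoy (2016).

**Lemma 12** *There is an absolute constant $c_0$ such that a graph of treewidth $\tau\ge2$ contains a 2-model of every graph with at most $\tau/\lceil\log_22\tau\rceil^{c_0}$ vertices and edges in total.*

**Proof.** We use three results, in which $c_1$ is an absolute constant.

1. *Chekuri and Chuzhoy (2016).* If $h,r>2$ and $\tau/\log^{c_1}\tau>c_1hr^{c_1}$, the graph contains a strong path-of-sets system. This provides disjoint sets $U_1,\dots,U_r$ and disjoint $h$-subsets $A_i,B_i\subseteq U_i$, with the following properties. There are $h$ paths from each $B_i$ to $A_{i+1}$, all mutually disjoint and internally disjoint from $\bigcup_jU_j$. Inside $U_i$, the sets $A_i$ and $B_i$ can be perfectly matched by disjoint paths, as can any two disjoint subsets of $A_i$ of equal size.
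2. *Khandekar, Rao and Vazirani (2009).* Let $h$ be even. Suppose that in each round we choose a bisection of an $h$-set and receive a perfect matching across it. Within $O(\log^2h)$ rounds, we can make the union of the matchings have edge expansion at least $1/2$.
3. *Chuzhoy and Nimavat (2019).* An $h$-vertex graph of maximum degree at most $r$ and edge expansion at least $a\in(0,1)$ contains, as a minor, every graph with at most $(a/r)^{c_1}h/(c_1\log h)$ vertices and edges.

Bounded values of $\tau$ are covered by enlarging $c_0$. Otherwise, apply the first result with $r=\Theta(\log^2\tau)$ and even $h\ge\tau/\log^{O(1)}\tau$. Concatenation gives $h$ disjoint long paths, each meeting every $A_i$ once.

Play the game of the second result on these paths. In round $i$, obtain the matching by linking the two halves of $A_i$ inside $U_i$. Attach each linking path to one of the two long paths that it joins. Every vertex lies on at most one long path and one linking path. We thus obtain a 2-model of a simple graph with degree at most $r$ and expansion at least $1/(2r)$. A minor of this graph also has a 2-model, so the third result finishes the proof. ∎

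All linear algebra below is over $\mathbb F_2$, and $|y|$ is Hamming weight. A subspace of dimension $j$ contains a vector of weight at least $j$, namely the sum of a reduced echelon basis.

**Lemma 13** *There are constants $b\ge1$ and $\delta\in(0,\frac1{10})$ such that, for all large $N$, some matrix $B$ with $N$ columns and at most $N$ rows, each of weight at most $2b$, has the following properties. Call $y$ small if $|y|<N/100$.*

(a) *If $|yB|\le\delta N$, then $y$ is small.*

(b) *If $y,y'$ are small and $|(y+y')B|\le N/4$, then $y+y'$ is small.*

(c) *The code $\mathcal K=\{x:Bx=0\}$ has dimension at most $N/(40b)$.*

**Proof.** Let $b$ be a large constant and $\eta=b^{-2}$. Take $\lfloor(1-\eta)N\rfloor$ rows with independent Bernoulli$(b/N)$ entries. If $|y|=\sigma N$, the coordinates of $yB$ are independent with bias $(1-2b/N)^{|y|}$. Each value of $yB$ therefore has probability at most $2^{-g(\sigma)N}$, where
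$$g(\sigma)=1-\log_2(1+e^{-2b\sigma}).$$
This function is increasing and concave, with $g(0)=0$ and $g(1/b)>0.8$. Hence $g(\sigma)\ge0.8\min(1,b\sigma)$. For large $b$, also $g(0.01)>1-\eta/2$.

Let $h_2$ be binary entropy in bits, and choose $\delta\in(0,\frac1{10})$ with $h_2(\delta)<\eta/2$. Union bounds show that each of the following holds with probability tending to one.

- No $y$ with $|y|\ge N/100$ has $|yB|\le\delta N$, because $1-\eta+h_2(\delta)<g(0.01)$.
- No $y$ with $N/100\le|y|\le N/50$ has $|yB|\le N/4$, because $h_2(0.02)+h_2(0.25)<0.96<g(0.01)$.
- No $y$ with $\eta N\le|y|\le N/100$ has $yB=0$, because $h_2<g$ on $[\eta,0.01]$. Indeed, $h_2(\sigma)\le\sigma\log_2(eb^2)<0.8b\sigma$ for $\eta\le\sigma\le1/b$, and $h_2(\sigma)<0.1$ on the rest of the interval.

The first two statements give (a) and (b). By the first and third, the left kernel contains only vectors of weight below $\eta N$, so its dimension is below $\eta N$.

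A row has weight above $2b$ with probability at most $e^{-b/3}\le\eta/2$. With probability at least $1/2$, there are at most $\eta N$ such rows. Delete them. This preserves (a) and (b), and leaves $\dim\mathcal K\le3\eta N+1\le N/(40b)$. ∎

### C.2 Proof of Theorem 10(a)

Put $N=\lfloor\tau/(7b\lceil\log_22\tau\rceil^{c_0})\rfloor$. If $c$ is large enough, the hypothesis ensures that $N$ is large enough for Lemma 13 and that
$$8b(k+1)\le\delta N,\qquad \frac{N\log2}{40b}\ge\frac{\tau}{L(\tau)}. \tag{9}$$

*The distribution.* Identify vectors in $\mathbb F_2^N$ with linear forms. Construct a graph $F$ with one vertex carrying each coordinate form $e_j$. For each row $e_{j_1}+\dots+e_{j_s}$ of $B$, add a path of $s$ vertices. Its $i$th vertex carries the two forms
$$e_{j_1}+\dots+e_{j_{i-1}}\quad\text{and}\quad e_{j_i},$$
and is joined to the coordinate vertex $j_i$.

Vertex and edge constraints can require that the coordinate values agree, that the partial sums update correctly, and that each row starts and ends with sum zero. Their solutions correspond bijectively to $\mathcal K$. The graph $F$ has at most $7bN$ vertices and edges, so Lemma 12 gives a 2-model in $H$.

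Let each vertex of $W_z$ hold a copy of the state of $z$. Require the copies to agree along the edges inside $W_z$. Impose the constraint of each edge $zz'$ at a vertex or edge where $W_z$ and $W_{z'}$ meet. Each vertex of $H$ now carries at most four forms, each of weight at most $2b$, and so has at most 16 states.

The uniform law $\mu$ on the solutions evaluates these forms at a uniform element of $\mathcal K$. It is a product of vertex and edge factors, so Lemma 11 realizes it in $\mathcal P(\vec G)^C$.

*Counting unpredictable forms.* Let $D$ have in-degree at most $k$. List the forms vertex by vertex in a topological order of $D$. Call an entry a *seed* if its value is not determined by the forms at the parents of its vertex and the earlier forms at that vertex. Given other forms, a form is either determined or a fair bit. It is determined exactly when it is a sum of some of them and a vector $yB$. By (3),
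$$\mathrm{err}(\mu,D)=(\#\text{seeds}-\dim\mathcal K)\log2. \tag{10}$$

We claim that there are more than $N/(20b)$ seeds. Suppose otherwise, and let $T$ be the union of their supports, so that $|T|\le N/10$. The argument uses the gap in Lemma 13(b), in the manner of width lower bounds for proofs (Ben-Sasson and Wigderson, 2001).

We show by induction along the list that every form $f$ agrees outside $T$ with $y_fB$ for some small $y_f$. For a seed, take $y_f=0$. Any other entry satisfies
$$f=y_0B+f_1+\dots+f_s$$
with $s<4(k+1)$ earlier entries $f_i$. By (9), $|y_0B|\le\delta N$, so $y_0$ is small by Lemma 13(a). Put
$$z_i=y_0+y_{f_1}+\dots+y_{f_i}.$$
Outside $T$, the vector $z_iB$ equals $f+f_{i+1}+\dots+f_s$. Thus $|z_iB|\le\delta N+N/10\le N/4$. Applying Lemma 13(b) successively shows that every $z_i$ is small. Take $y_f=z_s$.

Every coordinate form occurs in the list. Choose a set $J$ of $\lceil N/100\rceil$ coordinates outside $T$. The vectors $y_{e_j}$, $j\in J$, are linearly independent, since their images outside $T$ are distinct unit vectors. The image of any sum of them has weight at most $|J|+|T|\le N/4$. Adding one vector at a time, Lemma 13(b) shows that their whole span consists of small vectors. But this span contains a vector of weight at least $|J|$, a contradiction.

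The claim, Lemma 13(c), (9) and (10) give $\mathrm{err}_k(\mu)\ge\tau/L(\tau)$.

*Total variation.* There are more seeds than $\dim\mathcal K$, so some seed $f$, at a vertex $v$, is determined by all the earlier entries together. On $\mathcal K$ we then have $f+f'=f''$, where $f'$ is a sum of earlier forms at $v$ and $f''$ is a sum of forms at earlier vertices. Since $f$ is a seed, $f''$ is a fair bit independent of the parents of $v$.

Let $Q$ factorize according to $D$. Draw the predecessors of $v$ from $P^C$, and then draw $X_v$ from its table in $Q$. Under this hybrid law, the identity fails with probability at least $1/2$, where an invalid state counts as a failure. The hybrid is within $\mathrm{TV}(P^C,Q)$ of the corresponding marginal of $Q$. It is therefore within $2\,\mathrm{TV}(P^C,Q)$ of that of $P^C$, under which the identity always holds. Hence $\mathrm{TV}(P^C,Q)\ge1/4$. ∎

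### C.3 Proof of Theorem 10(b)

The upper bound is Theorem 5(a) with $(M,\theta)=(\log q,1)$. For the lower bound, let $L_0$ be the function obtained in part (a), and put $K=(k+1)L_0(n)$.

*Packing hard subgraphs.* Proceed in rounds. From each current component of treewidth $\tau_i>K$, delete at most $\tau_i+1$ vertices so that every remaining piece has at most half its size. Such a separator exists in any graph of treewidth $\tau_i$. After at most $\log_2n$ rounds, we have deleted a set $J$ such that $H-J$ has treewidth at most $K$.

If $J\ne\emptyset$, the disjoint components treated in some round satisfy $\sum_i\tau_i\ge|J|/(2\log_2n)$. Put the distributions of C.2 on them independently, and make all other variables constant. Parents in another component do not reduce conditional entropy, so the lower bounds add by (3). Lemma 11 gives
$$\mathcal E_k\ge\frac{|J|}{2L_0(n)\log_2n}, \tag{11}$$
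which also holds when $J=\emptyset$.

*Constructing an order.* Let $Y$ be the set of neighbors of $J$ outside $J$, so that $|Y|\le\Delta|J|$. Take a rooted tree decomposition of $H-J$ with bags of size at most $K+1$. Assign each vertex of $Y$ to one node whose bag contains it.

Repeatedly mark a deepest node whose remaining subtree has more than $K$ assigned vertices, and discard that subtree. This marks at most $|Y|/(K+1)$ nodes. Close the marked set under least common ancestors, which at most doubles it. Each component of the unmarked tree now has at most $K$ assigned vertices and at most two marked neighbors.

Let $J'$ be the union of $J$ and the marked bags. Then $|J'|\le(2\Delta+1)|J|$. The vertices of a component of $H-J'$ occur only in one component of the unmarked tree. That component of $H-J'$ therefore has at most $\Delta K$ neighbors in $J$ and at most $2(K+1)$ neighbors in $J'\setminus J$.

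Order $J'$ first, and then order $H-J'$ so as to witness treewidth at most $K$. Every $v\notin J'$ satisfies
$$|S_\infty(v)|\le K+\Delta K+2(K+1)\le(\Delta+5)K.$$
Hence $\Phi_{(\Delta+5)K}(1)\le(2\Delta+1)|J|$. Combining this with (11) proves the lower bound after enlarging $c$. Enlarging $c$ preserves part (a). ∎
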